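# Does the six degrees of separation game remember its initial network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samoylenko et al. explained the six degrees of separation by a game in which $N$ agents buy links to raise their weighted betweenness centrality. We ask how much of the initial network survives at a Nash equilibrium of that game. We measure costs in units of the reward for a path of length two, and allow any non-negative, non-increasing weighting of longer paths. Each agent may have its own link cost, anywhere between $K$ and $N/K$, where $K$ is a large absolute constant. We prove that from every initial network some sequence of $O(N^2)$ profitable moves leads to a complete bipartite equilibrium. Barring one tie, the costs alone fix the sizes of its two sides. It follows that there are no other pure equilibria, and that evolution by unrestricted random proposals reaches such a network with probability one. The final network has diameter two, no triangles and only two distinct degrees. For a common cost $c$, the result holds whenever $100\le c\le N/500$. It can fail at small constant costs and at large linear costs.

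---

Milgram's letters reached their targets through short chains of acquaintances [1], and every chain relied on intermediaries. Freeman measured the importance of intermediaries by betweenness centrality [2], and Burt described the advantages of their position [3]. Samoylenko et al. [4] proposed that competition for this position is what keeps the chains short. In their game, agents pay for links and are rewarded by a weighted betweenness. They proved that, for link costs up to order $N^{1/3}$, every large Nash equilibrium has diameter at most six.

The existence of non-empty equilibria, and convergence to them, were not established in Ref. [4]. Its simulations use a restricted rule under which links are only added, and they preserve the scale-free degrees and the clustering of the initial network. What happens in the full game, where links can also be given up? Does the evolution settle down? If so, does the result retain anything of the starting point, or of the diversity of the agents?

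Bipartite structures have appeared in several related models. Goyal and Vega-Redondo obtained stars when only essential intermediaries are rewarded [5]. Buskens and van de Rijt [6], and Buechel and Buskens [7], found complete bipartite networks among the stable outcomes of brokerage with mutual consent. For betweenness with mutual consent and vanishing costs, Istrate and Bonchiş showed that connected stable networks have diameter two but need not be bipartite [8].

The closest models have unilateral links. Kleinberg, Suri, Tardos and Wexler rewarded paths of length two, constructed complete multipartite equilibria, and proved that equilibria are dense when the parameters are fixed [9]. Avarikioti et al. determined when a given complete bipartite graph is an equilibrium for a mixture of betweenness and closeness [10]. Recently, Arieli et al. proved that all equilibria have a core–periphery form when centrality counts walks [11]. That game is supermodular, whereas intermediaries compete with one another.

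Here we answer the three questions for costs ranging from a large constant to a small multiple of $N$. In this range the evolution converges and forgets its initial graph, even if the agents' costs differ by many orders of magnitude.

## Results

### A game with individual link costs

Each node $v$ of a set $V$ of size $N$ chooses a set $S_v\subseteq V\setminus\{v\}$ and buys links to its members. A link is undirected, and is present if at least one end buys it. The payoff of $v$ is $WBC(v)-c_v|S_v|$, where

$$WBC(v)=\sum_{\{s,t\}\not\ni v}\frac{\sigma_{st}(v)}{\sigma_{st}}\,f(l(s,t)).\tag{1}$$

Here $l(s,t)$ is the distance, $\sigma_{st}$ is the number of shortest paths between $s$ and $t$, and $\sigma_{st}(v)$ counts those passing through $v$. Disconnected pairs contribute zero.

The function $f$ is non-negative and non-increasing, and we choose units so that $f(2)=1$. The game of Ref. [4] has a common cost and a strictly decreasing $f$. Our setting also includes Freeman's betweenness, $f\equiv1$.

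A *profitable move* is a change of one set $S_v$ that strictly raises the payoff of $v$. A Nash equilibrium is a profile $(S_v)$ with no profitable move.

In the *random evolution*, every agent proposes a new set at each step, and adopts it if the change is profitable against the current profile. We assume only that, given the past, every combination of proposals has probability at least some fixed $p>0$.

### Convergence to a complete bipartite network

For a non-empty set $H$ of $h$ nodes, let $B_H$ be the profile in which each node of $H$ buys links to all nodes outside $H$, and nothing else is bought. Its network is the complete bipartite graph $K_{h,N-h}$. Each node of $H$ earns, per link,

$$\tau(h)=\frac{N-h-1}{2h}.$$

**Theorem 1.** *There is an absolute constant $K$ such that the following holds whenever $K\le c_v\le N/K$ for all $v$.*

*(i) From every profile, some sequence of $O(N^2)$ profitable moves leads to a profile $B_H$ with*

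$$\max_{v\in H}c_v\le\tau(h),\qquad \min_{v\notin H}c_v\ge\tau(h+1).\tag{2}$$

*(ii) The Nash equilibria are exactly the profiles $B_H$ satisfying (2). From every initial profile, the random evolution reaches one of them with probability one.*

*(iii) Order the costs as $c_{(1)}\le\dots\le c_{(N)}$, and let $h^*$ be the largest $j$ with $c_{(j)}\le\tau(j)$. Every equilibrium has $h=h^*$, except that $h=h^*-1$ is also possible when $c_{(h^*)}=\tau(h^*)$.*

In particular, a broad distribution of costs does not produce a broad distribution of degrees. If $c_{(j)}=Kj^\alpha$ with $0<\alpha<1$ and $N$ is large, about $(N/2K)^{1/(1+\alpha)}$ agents become hubs. All the other agents have identical neighborhoods.

The mechanism can be outlined for a common cost $c$. The benefits add up to about $N^2/2$, which pays for at most about $N^2/2c$ links. With so few links, a connection to any node of small degree is worth at least about $2c$ to a hub that reaches almost everybody. A newcomer who links to everybody needs two new links for each pair it serves, and so earns at least about $c$ per link. An agent that already reaches a sizeable fraction of the population does strictly better. Intermediate degrees are therefore unstable. Complete proofs are in the Supplementary Information (SI).

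### An illustrative case

We have not computed $K$. For the common cost of Ref. [4], a more direct argument gives explicit constants.

**Theorem 2.** *If all agents have the same cost $c$, with $100\le c\le N/500$, then the conclusions of Theorem 1 hold, with*

$$h^*=\left\lfloor\frac{N-1}{2c+1}\right\rfloor.$$

The simulations of Ref. [4] take the weight $1/l$ and the cost $0.15\sqrt N$, which is $c=0.3\sqrt N$ in our units. Theorem 2 covers the full game with these parameters for all $N\ge1.2\times10^5$. With a million agents, the random evolution almost surely ends with exactly 1663 hubs, each linked to all 998,337 non-hubs, and with no other link.

### Very cheap and very expensive links

Neither restriction on the cost can simply be removed.

**Theorem 3.** *Let all agents have cost $c$.*

*(i) If $N\ge8$ is a multiple of 4 and $1/2\le c\le3/4-1/N$, then both $K_{N/2,N/2}$ and the unbalanced graph $K_{h^*,N-h^*}$ are equilibrium networks.*

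*(ii) If $f(l)=2/l$, $N\ge10$ is even and $3N/8\le c\le(N-2)/2$, then there is an equilibrium of diameter three.*

## Discussion and outlook

In the ranges of Theorems 1 and 2, the bound of six is never attained at a Nash equilibrium. Scale-free degrees and clustering disappear as well. This does not contradict the simulations of Ref. [4], whose authors point out that their final states need not be Nash equilibria. It shows that, at these costs, realistic features can persist in the model only if the agents' moves are restricted.

Two questions remain open. Our route to equilibrium is short, but we have no polynomial bound on the time that the random evolution needs to find one. We also do not know whether, for a fixed common cost and large $N$, the classification holds as soon as $c>3/4$.

---

# Supplementary Information

Sections 1, 2 and 3 prove Theorems 1, 2 and 3, respectively. In the first two sections we assume $100\le c_v\le N/500$ for all $v$, so that $N\ge50{,}000$.

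## 1. The game with individual costs

### Definitions and preliminaries

**Definition 1.** A pair of nodes is *near* if its distance is exactly 2, and *far* if its distance is at least 3 or infinite. We write $F$ for the number of far pairs, $r_{st}$ for the number of common neighbors of $s$ and $t$, and $b_v(s,t)$ for the summand in (1).

**Definition 2.** A node is *light* if its degree is at most $0.12N$, and *universal* if it is adjacent to all other nodes. It *completes* by buying links to all its non-neighbors, and *drops* a link by ceasing to pay for it. It *gains* by a move if the move is profitable.

**Definition 3.** A profile is *two-tier* if $V$ splits into a set $H$ of $h$ hubs and a set $P$ of $n=N-h$ nodes such that:

- all links between $H$ and $P$ are present, and there is no link inside $P$;
- $1\le h\le0.006N$, and $c_vh\le0.565N$ for all hubs $v$ with at most one exception.

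We use two elementary inequalities. For $Z\subseteq V$, let $m=m(Z)$ be the number of links meeting $Z$. Suppose that all nodes of $T\subseteq Z$ are near to a node $x$. Then $\sum_{t\in T}r_{xt}\le m$, because this sum counts the links between two disjoint sets, $T$ and the neighborhood of $x$. By the Cauchy–Schwarz inequality, for any weights $a_t$,

$$\sum_{t\in T}\frac{a_t^2}{1+r_{xt}}\ge\frac{\big(\sum_{t\in T}a_t\big)^2}{m+N}.\tag{3}$$

Next, let $h\ge0$, and suppose that at most $M$ numbers $\rho_i\ge0$ have sum at most $M\bar\rho$. If the denominators are positive, then

$$\sum_i\frac{\rho_i}{h+\rho_i}\le\frac{M\bar\rho}{h+\bar\rho}.\tag{4}$$

This is trivial for $h=0$. For $h>0$, bound the concave function $\rho/(h+\rho)$ by its tangent at $\bar\rho$, whose slope and intercept are non-negative.

The first assertion below is Lemma 0 of Ref. [4].

**Lemma 0.** *If $v$ adds links, no $b_v(s,t)$ decreases. If two non-adjacent nodes $s,t$ thereby acquire $v$ as a new common neighbor, then $b_v(s,t)$ becomes $1/(1+r_{st})$, with $r_{st}$ computed before the move. Its previous value was zero if the pair was near.*

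*If $v$ drops links, it can lose benefit only on far pairs and on near pairs containing the other end of a dropped link.*

**Proof.** After an addition, all new shortest paths pass through $v$. If the distance falls, $v$ receives the whole reward, which has not decreased. Otherwise $\sigma_{st}(v)$ and $\sigma_{st}$ grow by the same amount. The other assertions hold because a near pair divides one unit equally among its common neighbors. ∎

The next calculation is similar to those in Refs. [9, 10]. It needs only $c_v\ge1/2$ and $N\ge4$.

**Lemma 1.** *For $1\le h\le N/2$, the profile $B_H$ is a Nash equilibrium if and only if (2) holds.*

**Proof.** Put $n=N-h$. A hub $v$ that links to $i\le n$ non-hubs and $j\le h-1$ hubs has payoff

$$\left[\frac1h\binom i2-c_vi\right]+\left[\frac1{n+1}\binom j2-c_vj\right].$$

The second bracket is at most zero. The first is convex in $i$, so $i=n$ is optimal exactly when $c_v\le\tau(h)$.

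A non-hub $v$ that buys links to $i\le n-1$ other non-hubs changes its payoff by $\binom i2/(h+1)-c_vi$. This is non-positive for all $i$ exactly when $c_v\ge\tau(h+1)$. ∎

### Main results

#### Conditions for a profitable purchase

**Lemma 2.** *Let $c=\max_vc_v$. Suppose that some node is universal, or that no node gains by completing. Then $F\le1.1cN$, and there are sets $Z\subseteq Z'$ such that:*

- *$N-|Z|\le2.2c$;*
- *$Z'$ contains both ends of every link meeting $Z$;*
- *each far pair gives the nodes of $Z'$ a total benefit of at most 7.*

*If the diameter is at most 4, we may and do take $Z=Z'=V$.*

**Proof.** If some node is universal, then $F=0$. Otherwise Lemma 0 gives, for every $v$,

$$\sum_{\text{far }\{s,t\}\not\ni v}\big(1-b_v(s,t)\big)\le cN.\tag{5}$$

Let $D$ be the largest finite distance, attained by a shortest path $x_0,\dots,x_D$. The node $x_0$ lies on no shortest path between two of $x_1,\dots,x_D$. If $D\ge3$, then (5) for $x_0$ gives $\binom{D-2}2\le cN$. In all cases $D\le3+\sqrt{2cN}\le0.064N$.

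Now sum (5) over $v$. Each far pair contributes at least $N-2-D\ge0.93N$, so $F\le1.1cN$.

Some node belongs to at most $2F/N\le2.2c$ far pairs. Let $Z$ and $Z'$ be the balls of radius 2 and 3 around it. Any two nodes of $Z'$ are within distance 6, so a shortest path contains at most 7 of them. ∎

**Lemma 3.** *Let $Z\subseteq V$ and $m=m(Z)$. Suppose that $v$ has $yN>0$ non-neighbors and does not gain by completing. Then*

$$\frac{\sqrt{2c_v(m+N)}}N\ge\sqrt2-(\sqrt2-1)y-\frac{\sqrt2\,(N-|Z|+2)}N-\frac{2(m+F)}{yN^2}.\tag{6}$$

*If moreover $v$ is light, $|Z|\ge0.995N$ and $m+F\le0.0075N^2$, then*

$$c_v\sum_{\text{near }\{s,t\}\subseteq Z}(1+r_{st})\ge0.14N^3.\tag{7}$$

**Proof.** Let $U$ be the set of non-neighbors of $v$. Put $a_t=1$ on the neighbors of $v$, $a_t=1/\sqrt2$ on $U$, and $a_v=0$. For $x\in U$, let $T_x$ consist of the nodes of $Z$ that are near to $x$, and put $A_x=\sum_{t\in T_x}a_t$. Lemma 0 and (3) give

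$$c_v|U|\ge\sum_{x\in U}\sum_{t\in T_x}\frac{a_t^2}{1+r_{xt}}\ge\sum_{x\in U}\frac{A_x^2}{m+N},$$

since a pair inside $U$ is counted at most twice, each time with weight $1/2$. The mean of the $A_x$ is therefore at most $\sqrt{c_v(m+N)}$.

The total weight of $V$ is $N-1-(1-1/\sqrt2)yN$. The set $T_x$ omits $x$ and the nodes outside $Z$, which weigh at most $N-|Z|+1$. It also omits the nodes of $Z$ that are adjacent to $x$ or far from it. Summed over $x\in U$, these last omissions weigh at most $\sqrt2(m+F)$. Indeed, each link or far pair involved accounts for at most 1 if one end lies in $U$, and at most $\sqrt2$ if both do. Subtracting the omissions bounds the mean of the $A_x$ from below, and multiplying by $\sqrt2/N$ gives (6).

For (7), note that $|U\cap Z|\ge0.875N-1$. This set contains at least $\binom{|U\cap Z|}2-m-F\ge0.375N^2$ near pairs. By Cauchy–Schwarz, completing earns at least $(0.375N^2)^2$ divided by the sum in (7). It costs at most $c_vN$. ∎

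**Lemma 4.** *Let $|Z|\ge0.995N$ and $m=m(Z)$. Let two distinct nodes $v,v'$ each have at most $0.05N$ non-neighbors, and suppose that $c_v(m+N)\le0.57N^2$. If a node $x$ of degree at most $0.13N$ is not adjacent to $v$, then $v$ or $v'$ gains by buying a new link to $x$.*

**Proof.** Let $Y$ be the set of common neighbors of $v$ and $v'$ that are far from $x$.

Suppose first that $|Y|>0.004N$. Then $v'$ is not adjacent to $x$ either. For $t\in Y$, a shortest path from $x$ to $t$ contains only one neighbor of $t$, so $b_v(x,t)+b_{v'}(x,t)\le1$. Either node would raise its own term to 1 by linking to $x$. Their two increases in benefit thus add up to at least $|Y|>c_v+c_{v'}$, and one of them gains.

Otherwise, the number of common neighbors of $v$ and $v'$ that lie in $Z$ and are near to $x$ is at least

$$N-2-(0.1+0.005+0.13+0.004)N\ge0.76N.$$

By Lemma 0 and (3), the link earns $v$ at least $(0.76N)^2/(m+N)>c_v$. ∎

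#### From an arbitrary profile to two tiers

**Lemma 5.** *If $K$ is a sufficiently large absolute constant and $K\le c_v\le N/K$ for all $v$, then from every profile some sequence of $O(N^2)$ profitable moves leads to a two-tier profile.*

**Proof.** Implied constants are absolute. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in all other data. Note that $N\ge K^2$, and put $\delta=K^{-1/2}$.

We build a set $H$ of hubs, starting with $H=\emptyset$. Write $h=|H|$ and $\kappa=\min_{v\notin H}c_v$. A non-hub $v$ is *eligible* if

$$c_v\le1.05\kappa\quad\text{and}\quad2\kappa h<1.05N.$$

Apply the following rules, in any order, for as long as possible.

- **R1.** A non-hub that gains by dropping some links to other non-hubs does so.
- **R2.** A hub that gains by buying links to some non-neighbors does so.
- **R3.** An eligible node with at most $\delta N$ non-neighbors joins $H$, without making a move.
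- **R4.** A non-hub that gains by completing does so and joins $H$, provided that it is eligible or that R4 has never been used.

Links meeting $H$ are never removed, and the number of purchases between non-hubs never increases. The process therefore stops after $O(N^2)$ moves. We show that the final profile is two-tier.

All hubs were eligible when they joined, with at most one exception, and that exception is universal. The value of $\kappa$ never decreases. Considering the last time an eligible node joined, we see that every non-exceptional hub $u$ satisfies

$$c_u\le1.05\kappa,\qquad c_uh\le\tfrac12(1.05)^2N+2c_u\le0.56N.\tag{8}$$

In particular $h=O(N/K)$.

If R4 was used, there is a universal node. If it was not, then by R2 and R4 no node gains by completing. So Lemma 2 applies. It gives $F=O(N^2/K)$ and sets $Z\subseteq Z'$ with $N-|Z|=O(N/K)$. Put $m=m(Z)$.

*Step 1: the budget of the non-hubs.* Call a link *outer* if it meets $Z$ and has no end in $H$. Let $e$ be the number of outer links. Assign each of them to one of its buyers, and let $C$ be the total price paid by these buyers for their assigned links. Then $C\ge\kappa e$.

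Any two hubs have a common neighbor. By Lemma 0, a non-hub that drops all its purchased links to non-hubs keeps its benefit from pairs inside $H$. Since R1 does not apply, $C$ is at most the benefit that $Z'\setminus H$ receives from the other pairs. In particular $C=O(N^2)$, and hence

$$m\le hN+e=O(N^2/K).$$

Let $\mathcal R$ be the set of near pairs inside $Z\setminus H$. It contains all but $O(N^2/K)$ pairs. A pair in $\mathcal R$ has $h_{st}$ common neighbors in $H$ and $\rho_{st}$ outside $H$. Define

$$\Sigma=\sum_{\mathcal R}\rho_{st},\qquad\bar\rho=\frac{2\Sigma}{N^2},\qquad\pi=\frac{N^2}{2(hN+e)}.$$

Since $\mathcal R\ne\emptyset$, both $h+\bar\rho$ and $hN+e$ are positive. Also $1/\pi=O(1/K)$. For fixed $s$, the sum $\sum_t\rho_{st}$ counts distinct outer links, so $\bar\rho\le e/N$.

A pair in $\mathcal R$ gives the non-hubs

$$\frac{\rho_{st}}{h_{st}+\rho_{st}}\le\frac{\rho_{st}}{h+\rho_{st}}+\frac{h-h_{st}}h,$$

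where the last term is read as zero if $h=0$. Let $E$ be the sum of these last terms, plus 7 times the number of non-adjacent pairs that lie neither in $\mathcal R$ nor inside $H$. Each hub has at most $\delta N$ non-neighbors, so $E\le\delta N^2+O(N^2/K)=o(N^2)$. By (4),

$$\kappa e\le C\le\frac{\Sigma}{h+\bar\rho}+E\le\pi e+E.\tag{9}$$

*Step 2: the costs of the non-hubs.* Let $Q$ be the set of non-hubs that are not light. We claim that

$$\kappa\ge(1-o(1))\pi,\qquad c_v\ge1.04\pi\quad\text{for all }v\in Q.\tag{10}$$

If $2\kappa h\ge1.05N$, then $\kappa\ge1.05\pi$ and the claim holds.

Otherwise every non-hub $v$ with $c_v\le1.05\kappa$ is eligible. By R3 and R4, it has $yN>\delta N$ non-neighbors and does not gain by completing. The last two terms of (6) are then $o(1)$, and the square of its left side is at most $c_v/\pi+2/K$. Therefore

$$c_v/\pi\ge\big(\sqrt2-(\sqrt2-1)y\big)^2-o(1).$$

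The square is at least 1, which proves the bound on $\kappa$. It exceeds $1.1$ for $y\le0.88$, which covers the eligible nodes of $Q$. The other nodes of $Q$ have $c_v>1.05\kappa$. This proves (10).

Since $\kappa\le N/K$, it also follows that

$$h+e/N=\frac N{2\pi}\ge K/4.\tag{11}$$

*Step 3: if $h\ge2$, every hub is adjacent to every light node.* Let $u$ be a hub that is not universal, so that (8) holds.

If $\kappa\le1.05\pi$, then $c_u(hN+e)\le\frac12(1.05)^2N^2<0.56N^2$. If $\kappa>1.05\pi$, then (9) gives $\kappa e=O(E)=o(N^2)$, and (8) gives $c_u(hN+e)\le(0.56+o(1))N^2$.

In both cases $c_u(m+N)\le0.57N^2$. If $u$ missed a light node, Lemma 4 would make R2 applicable.

*Step 4: a sharper bound on the errors.* We claim that

$$E+F+N|Q|\le o(1)\,\pi e.\tag{12}$$

Each node of $Q$ has at least $0.11N$ outer links. Hence $N|Q|=O(e)$, and in particular $|Q|=o(N)$.

If $h\le1$, then (11) gives $e\ge N$. So $\pi e\ge N^2/4$, and (12) follows.

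Let $h\ge2$. Since $|H\cup Q|=o(N)$, every node of $Q$ has a light neighbor. By Step 3, all nodes are within distance 2 of any given hub. The diameter is thus at most 4, and $Z=V$. Step 3 also shows that every far pair, and every pair contributing to $E$, meets $Q$. The left side of (12) is therefore $O(e)$, which suffices because $1/\pi=o(1)$.

*Step 5: there are no outer links.* Suppose that $e>0$. By (9) and (12), $C\le(1+o(1))\pi e$. Comparing with (10) shows that only $o(e)$ outer links are assigned to nodes of $Q$, and that $\kappa=(1+o(1))\pi$. By Step 2, a cheapest non-hub $v_0$ is then light and eligible.

A light node that drops its purchased links to $Q$ loses only on far pairs and on pairs meeting $Q$. Since R1 does not apply, the outer links to $Q$ that are assigned to light nodes have total price at most $7(F+N|Q|)=o(\pi e)$. Altogether, only $o(e)$ outer links meet $Q$.

Let $d_u$ be the number of outer links at $u$. Then

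$$\Sigma\le\tfrac12\sum_{u\notin H}d_u^2\le\tfrac12\big(0.12N\cdot2e+N\cdot o(e)\big)\le0.13Ne.$$

Insert this in (9), and use $E=o(\kappa e)$ and $\kappa=o(N)$. We obtain

$$\kappa(1+h+\bar\rho)\le0.14N.\tag{13}$$

On the other hand, $v_0$ does not gain by completing, so (7) applies to it. The pairs of $\mathcal R$ contribute at most $(1+h+\bar\rho)N^2/2$ to the sum in (7). The near pairs containing a hub contribute at most $\delta hN^2$. Hence $\kappa(1+h+\bar\rho)\ge(0.28-o(1))N$, which contradicts (13).

Thus $e=0$. Now (11) gives $h\ge2$, and Step 4 gives $Z=V$ and $Q=\emptyset$. By Step 3 and (8), the profile is two-tier. ∎

#### From two tiers to an equilibrium

**Lemma 6.** *From every two-tier profile, some sequence of $O(N^2)$ profitable moves leads to a profile $B_H$ satisfying (2).*

**Proof.** Say that a two-tier profile is *at rest* if all hubs have $c_v\le\tau(h)$. We use two operations.

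*Exit.* If the profile is not at rest, let $u$ be a most expensive hub. Then $c_u>\tau(h)\ge0.49N/h$, which forces $h\ge3$. All other hubs satisfy $c_vh\le0.565N$. Throughout the following moves, every far pair contains $u$.

While $u$ has $k>0.1N$ neighbors in $P$ and one of them pays for its link to $u$, let that node drop the link. These $k$ nodes have identical neighborhoods, and a shortest path from $u$ contains at most one of them. Each therefore receives at most $1/k$ from any pair containing $u$. The loss is below 10, so the move is profitable.

If $u$ still has $k>0.1N$ neighbors in $P$, it alone pays for these links. It gains by dropping all of them, because it loses at most $\binom k2/h\le k\tau(h)<kc_u$.

Now $u$ has degree at most $0.13N$. Apply Lemma 4 repeatedly to pairs of other hubs, with $Z=V$ and $m\le hN$, until they are all adjacent to $u$. Then let the remaining links between $u$ and $P$ be dropped. A buyer in $P$ loses nothing, and $u$ loses at most $0.1N/h<c_u$ per link. After $O(N)$ moves the profile is two-tier with hub set $H\setminus\{u\}$.

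*Entry.* If the profile is at rest and some $x\in P$ has $c_x<\tau(h+1)$, let $x$ complete. It gains $(n-1)(\tau(h+1)-c_x)$. All nodes $v\in H\cup\{x\}$ have $c_v\le\tau(h)$, and hence $c_v(h+1)\le0.502N$. The profile is therefore two-tier with this hub set.

Fewer than $N$ exits bring the initial profile to rest. After that, each entry is followed by at most one exit, so the number of hubs at rest never decreases. A node that leaves in such an exit has cost above $\tau(h+1)$, where $h$ is that number, and cannot enter again. Each node thus enters at most once. After $O(N)$ operations neither is available, and (2) holds. In particular $h\ge2$.

It remains to remove the links inside $H$ and the purchases made by $P$. In a two-tier profile, a node that drops a link to a hub $u$ loses only on pairs $\{u,t\}\subseteq H$. Each of these has at least $n$ common neighbors, so the loss is at most $h/n<1$.

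Let all such purchases be dropped, one at a time. Whenever a link between $u$ and a node of $P$ disappears, let $u$ buy it back at once. This earns $(n-1)/h=2\tau(h)>c_u$. We arrive at $B_H$. ∎

**Proof of Theorem 1.** Lemmas 5 and 6 give (i).

Condition (2) forces $h\le N/2$, so by Lemma 1 the profiles satisfying it are equilibria. Conversely, an equilibrium has no profitable move. The sequence in (i) that starts from it is therefore empty, and it is one of these profiles.

For convergence we use the standard argument for weakly acyclic games [12], in the spirit of Bala and Goyal's analysis of network dynamics [13]. Let $L$ bound the lengths of the sequences in (i). Any prescribed profitable move occurs alone with probability at least $p$, since the other agents may propose their current sets. From any profile, an equilibrium is thus reached within $L$ steps with probability at least $p^L$. Equilibria are absorbing, and (ii) follows.

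Finally, (2) implies $c_{(h)}\le\tau(h)$ and $c_{(h+1)}\ge\tau(h+1)$. Since $c_{(j)}-\tau(j)$ is strictly increasing in $j$, this gives (iii). ∎

## 2. The illustrative case

**Proof of Theorem 2.** The inequality $c\le\tau(j)$ is equivalent to $j\le(N-1)/(2c+1)$, which gives the value of $h^*$. Only Lemma 5 required a large $K$. It therefore suffices to reach a two-tier profile in $O(N^2)$ profitable moves.

*Step 1: reducing the number of links.* We maintain a set $H_0$ of universal nodes, initially empty, and proceed in rounds.

1. While some node outside $H_0$ gains by dropping all its purchased links to nodes outside $H_0$, let it do so.
2. If $H_0\ne\emptyset$ and every link meets $H_0$, stop.
3. If some node gains by completing, let it complete, add it to $H_0$, and start a new round. Otherwise stop.

There are $O(N)$ rounds of $O(N)$ moves each.

Suppose that after item 1 we have $h_0=|H_0|\ge1$, and that there are $e>0$ links among the other $n$ nodes. For a non-adjacent pair, let $\rho_{st}$ count its common neighbors outside $H_0$. As before, $\sum\rho_{st}\le ne/2$. The benefits of these $n$ nodes cover the price of the $e$ links, so (4) gives

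$$ce\le\sum\frac{\rho_{st}}{h_0+\rho_{st}}\le\frac{n^2e}{2(h_0n+e)}.$$

Hence

$$c(h_0n+e)\le n^2/2,\qquad\text{and in particular}\qquad ch_0\le n/2.\tag{14}$$

If the process stops at item 2, then the previous round had $H_0=\emptyset$ or satisfied (14). So $c|H_0|\le N/2+c$, and the profile is two-tier.

Assume from now on that it stops at item 3. Take $Z,Z'$ from Lemma 2, so that $F\le0.0022N^2$ and $N-|Z|\le0.0044N$. Put $m=m(Z)$.

If $H_0\ne\emptyset$, then (14) gives $cm\le n^2/2+ch_0^2/2\le N^2/2$. If $H_0=\emptyset$, the benefits of $Z'$ cover all links meeting $Z$, so $cm\le N^2/2+6F$. In both cases

$$c(m+N)\le(0.72N)^2,\qquad m\le0.0052N^2,\qquad m+F\le0.0075N^2.\tag{15}$$

*Step 2: there are no intermediate degrees.* By (6) and (15), a node with $yN>0$ non-neighbors satisfies

$$(\sqrt2-1)y+\frac{0.015}y\ge0.389.$$

The left side is convex, and is below $0.382$ at both $y=0.05$ and $y=0.88$. So every node is either light or has at most $0.05N$ non-neighbors. Let $P$ be the set of light nodes, let $H=V\setminus P$, and put $h=|H|$.

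*Step 3: counting the hubs.* Each node of $H$ has at least $0.94N$ neighbors in $Z$. Hence $0.94Nh\le2m$, and $h\le0.012N$. Each then has at least $0.92N$ neighbors in $Z\setminus H$, so $0.92Nh\le m$. By (15),

$$ch\le0.565N,\qquad h\le0.006N.$$

For a lower bound, apply (7) to a light node. Common neighbors in $P$ contribute at most $\frac12(0.12N)(2m)$ to the sum, so

$$0.14N^3\le c\left[(1+h)N^2/2+0.12Nm\right].$$

By (15) and $c\le N/500$, this gives $ch\ge0.15N$. In particular $h\ge2$.

*Step 4: forming the two tiers.* Use Lemma 4 to add the missing links between $H$ and $P$, one at a time. Its hypotheses persist throughout. Degrees in $P$ stay at most $0.12N+h\le0.13N$. At most $0.05Nh$ links are added, so $c(m+N)$ stays below $0.55N^2$.

The diameter is now two. A node that drops a link inside $P$ loses on at most $0.12N$ pairs, each worth at most $1/h$. Since $0.12N/h<c$, these links can all be dropped by profitable moves. The resulting profile is two-tier. ∎

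## 3. Very cheap and very expensive links

**Proof of Theorem 3(i).** Here $1\le h^*<N/2$, so Lemma 1 gives the unbalanced equilibrium.

Write $N=4k$. Split each side of $K_{2k,2k}$ into two halves, and assign the purchases cyclically among the four halves. Every node then buys $k$ links and receives $k$ for free. A node that buys $i\le k$ links across, besides its free ones, and $j\le2k-1$ links on its own side has payoff

$$\left[\frac1{2k}\binom{k+i}2-ci\right]+\left[\frac1{2k+1}\binom j2-cj\right].$$

The second bracket is non-positive because $c\ge1/2$. The first is convex, and is maximal at $i=k$ because $c\le(3k-1)/(4k)=3/4-1/N$. ∎

**Proof of Theorem 3(ii).** Write $N=2k+2$, so that $k\ge4$ and $(3k+3)/4\le c\le k$. Take two adjacent centers, each buying links to $k$ leaves of its own. One center pays for the central link. This network has diameter three.

Suppose that a leaf buys links to $i$ leaves on its own side and $j$ on the other side. Even with a free link to the other center, its benefit is at most

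$$\frac12\binom i2+\frac12\binom j2+ij+\frac{i(k-j)+j(k-i)}3+\frac{i+j}2\le\frac{3k+1}4(i+j).$$

Here we used $2ij\le i^2+j^2\le k(i+j)$. So no leaf gains.

Suppose that a center links to $i$ of its own leaves and $j$ of the others. If the central link is present, its payoff, leaving out the price of that link, is

$$\psi(i,j)=\binom{i+1}2+ij+\frac23i(k-j)+\frac12\binom j2-c(i+j).$$

If the central link is absent, its payoff is at most

$$\chi(i,j)=\binom i2+\frac23i+ij+\frac12i(k-j)+\frac12\binom j2-c(i+j).$$

Both functions are convex in each variable separately. Comparing the four corners of $[0,k]^2$ shows that both are maximal at $(k,0)$. Finally,

$$\psi(k,0)-\chi(k,0)=\frac{k^2}6+\frac k3\ge k\ge c,$$

so the buyer of the central link does not gain by giving it up. ∎
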